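# A Short Proof of the Loss Formula for Prior-guided Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random gradient-free (RGF) estimator, which approximates a gradient by averaging finite differences along random unit vectors. The main theorem of Cheng, Dong, Pang, Su and Zhu (2019) expresses its limiting loss through the second-moment matrix of those vectors. Their proof solves a locally linear model and then transfers the answer by a separate convergence lemma. We prove the theorem at full strength in one short argument with no auxiliary lemmas, by expanding the whole estimator as an average of projections before taking expectations. We also simplify the optimal coefficient derived from the theorem. A change of variable reduces its computation to minimizing a parabola, which handles the transfer-based and data-dependent priors together.

## 1 Introduction

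Query-based adversarial attacks must estimate a gradient from function values alone. Random finite differences [8] provide such an estimate, but they need many queries in high dimension. Cheng et al. [2] reduce this cost by tilting the random directions towards the gradient of a surrogate model. Their prior-guided random gradient-free (P-RGF) method rests on an exact formula for the limiting estimation loss [2, Theorem 1], from which they derive the best amount of tilting.

The original arguments are elementary, but longer than necessary. The loss formula is assembled from two lemmas, which move from one sample to many and then from linear to differentiable functions. The optimal coefficient is obtained by locating the stationary points of a rational function and comparing its values there with those at the endpoints. That calculation is then repeated for a second prior.

In this paper, we give a **direct proof of the loss formula**. Up to a uniformly small error, the estimator is an average of random projections applied to the gradient. The denominator in the formula then comes from counting the diagonal and off-diagonal terms in the square of that average. We also give a **single derivation of both optimal coefficients**, in which the only equation to solve is linear. Neither proof relies on a cited result.

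## 2 Background

This section fixes the notation and describes the work closest to ours.

### 2.1 Estimation setup

Let $f:\mathbb R^D\to\mathbb R$ be differentiable at $x$, and write $g=\nabla f(x)$. All norms are Euclidean. Draw $u_1,\dots,u_q$ independently from any fixed distribution on the unit sphere, and let $\mathbf C=\mathbb E[u_iu_i^\top]$. The RGF estimator and its loss are

$$
\hat g=\frac1q\sum_{i=1}^q\frac{f(x+\sigma u_i)-f(x)}{\sigma}\,u_i,
\qquad
L(\hat g)=\min_{b\ge0}\ \mathbb E\|g-b\hat g\|^2. \tag{1}
$$

The definition of $L$ presupposes that $\hat g$ is measurable. We impose no further condition on $f$ or on the sampling distribution.

### 2.2 Analyses of prior-guided estimators

The loss formula is proved in [2, Appendix A.1], and the optimal coefficients in [2, Appendices A.3 and A.5]. These are the simplest complete proofs we know, and we take them as the baseline. The journal version [4] restates the formula and defers its proof to an appendix that we have not examined. Cheng et al. [3] prove convergence rates for a different estimator, built from orthonormal directions.

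Maheswaranathan et al. [6] study Gaussian directions with antithetic differences, taking a quadratic Taylor model to be exact. They write their estimator as an average of rank-one matrices applied to the gradient, and we use the same representation. For one pair of samples, they also reparameterize the tuning problem as a quadratic in two variables. Our reparameterization has one variable and applies to every $q$. It is an instance of the Charnes–Cooper normalization in fractional programming [1].

### 2.3 Averages of random projections

Averages of independent projections appear in the parallel sketch-and-project method of Richtárik and Takáč [9] and in randomized Kaczmarz with averaging [7]. Moorman et al. [7, Lemma 1] compute their second moment by separating equal from unequal indices. We borrow this standard computation and carry it out in full. Those works concern linear systems, so they involve no finite-difference limit.

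## 3 Methodology

We begin with the loss formula. We then optimize it over mixtures of a direction and a subspace, and specialize the answer to the two priors of [2].

### 3.1 Loss of the RGF estimator

**Theorem 1** ([2, Theorem 1]; proof in Appendix A.1). *In the setting of Sec. 2.1,*

$$
\lim_{\sigma\to0}L(\hat g)=\|g\|^2-\frac{(g^\top\mathbf Cg)^2}{(1-\frac1q)\,g^\top\mathbf C^2g+\frac1q\,g^\top\mathbf Cg}, \tag{2}
$$

*where the fraction is read as $0$ if $g^\top\mathbf Cg=0$.*

The weights in the denominator have a simple meaning. Among the $q^2$ ordered pairs of samples, a fraction $1/q$ repeat one projection and contribute $\mathbf C$. The others involve two independent projections and contribute $\mathbf C^2$.

### 3.2 Optimal coefficient

From now on, suppose $g\ne0$ and put $e=g/\|g\|$. Given a unit vector $v$ and an orthogonal projection $\Pi$ of rank $d\ge1$, consider

$$
\mathbf C=\lambda vv^\top+\frac{1-\lambda}{d}\,\Pi,\qquad \lambda\in[0,1]. \tag{3}
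$$

Every such matrix is attainable: sample $v$ with probability $\lambda$, and otherwise sample uniformly from an orthonormal basis of the range of $\Pi$. By Theorem 1, any other sampler with the same $\mathbf C$ has the same limiting loss.

Let $\alpha=v^\top e$, $A=\|\Pi e\|$ and $\gamma=\alpha\,v^\top\Pi e$, and define

$$
\begin{aligned}
X&=(d+2q-2)\alpha^2-A^2-(2q-2)\gamma,\\
Y&=(2q-1)A^2-d\alpha^2-(2q-2)\gamma .
\end{aligned} \tag{4}
$$

**Theorem 2** (Proof in Appendix A.2). *Over the family (3), the limiting loss is minimized at*

$$
\lambda^*=\begin{cases}
0&\text{if }X\le0,\\[3pt]
\dfrac{A^2X}{A^2X+d\alpha^2Y}&\text{if }X>0\text{ and }Y>0,\\[9pt]
1&\text{if }Y\le0.
\end{cases} \tag{5}
$$

*The first and last cases overlap only when $X=Y=0$, and then every $\lambda$ is optimal.*

### 3.3 The transfer-based prior

Let $D\ge2$, let $v$ be the normalized surrogate gradient, and take $\Pi=\mathbf I-vv^\top$. Then $d=D-1$, $A^2=1-\alpha^2$ and $\gamma=0$. With $K=D+2q-2$, we have $X=K\alpha^2-1$ and $Y=2q-1-K\alpha^2$. Hence Eq. (5) becomes

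$$
\lambda^*=\begin{cases}
0&\text{if }K\alpha^2\le1,\\[3pt]
\dfrac{(1-\alpha^2)(K\alpha^2-1)}{2Dq\alpha^2-DK\alpha^4-1}&\text{if }1<K\alpha^2<2q-1,\\[9pt]
1&\text{if }K\alpha^2\ge2q-1,
\end{cases} \tag{6}
$$

which is [2, Eq. (12)].

**Remark.** As shown in [2], this coefficient is nondecreasing in $\alpha^2$, and it is nonincreasing in $q$ when $\alpha^2>1/D$. Appendix A.3 reads both facts from one identity.

### 3.4 The data-dependent prior

Now let $\Pi$ project onto a subspace supplied by a data-dependent prior [5]. Setting $\gamma=0$ in Eq. (5) gives the thresholds $\alpha^2=A^2/(d+2q-2)$ and $\alpha^2=(2q-1)A^2/d$. Between them,

$$
\lambda^*=\frac{A^2\big((d+2q-2)\alpha^2-A^2\big)}{2A^2\alpha^2(dq+q-1)-d^2\alpha^4-A^4}. \tag{7}
$$

This is [2, Eq. (18)].

The objective minimized in [2, Appendix A.5] omits the cross term of $\mathbf C^2$. It is therefore exact when $\gamma=0$, for instance when $v$ is orthogonal to the subspace. Theorem 2 keeps this term, which can change the optimum.

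For example, take $D=3$ and $d=q=2$, with $v$ and $e$ in the subspace and $\alpha^2=1/2$. The limiting loss is $\|g\|^2\big(1-2/(3+\lambda^2)\big)$. Its minimizer is $0$, in agreement with Eq. (5), whereas Eq. (7) gives $1/3$. This observation concerns the matrix (3) itself, which the sampler in [2, Eq. (19)] only approximates.

## 4 Comparison with the original proofs

Table 1 lists the steps that change.

**Table 1:** The arguments of [2] and their replacements.

| Task | Cheng et al. [2] | This paper |
|---|---|---|
| Structure of Theorem 1 | A lemma for the linear model and a transfer lemma | One argument for the actual estimator |
| Second moment | Single-sample moments, then centering, averaging variances and uncentering | Count the terms in one matrix square |
| Limit $\sigma\to0$ | First- and second-moment error bounds, Jensen's inequality, the reverse triangle inequality and a difference-of-squares estimate | Square one uniform expansion, then take expectations |
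| Optimal coefficient | Find two stationary points, test their feasibility and factor two differences of values | Minimize a parabola |
| Second prior | Repeat the optimization | Change $\Pi$ |

Both proofs of Theorem 1 rest on differentiability, independence and least squares in one variable. The saving comes from using the uniform error bound on the whole estimator before taking expectations, which leaves no separate convergence lemma to prove. For the optimal coefficient, the method itself is different, and no candidate values need to be compared.

## 5 Conclusion

We proved the RGF loss formula of [2] directly, for every distribution on the unit sphere and assuming differentiability at a single point. We then obtained both optimal coefficients from one convex quadratic, which also covers a prior direction that is not orthogonal to the search subspace.

## A Proofs

### A.1 Proof of Theorem 1

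Here $o(1)$ denotes a term whose norm is bounded by a *nonrandom* quantity tending to $0$ with $\sigma$. Its expectation therefore tends to $0$ as well.

*Proof.* Put $\mathbf P_i=u_iu_i^\top$ and $\mathbf M=\frac1q\sum_i\mathbf P_i$. Differentiability says that $f(x+h)-f(x)=h^\top g+o(\|h\|)$. Since $\|\sigma u_i\|=|\sigma|$, this gives $\hat g=\mathbf Mg+o(1)$. As $\mathbf M$ is symmetric and $\|\mathbf Mg\|\le\|g\|$,

$$
g^\top\hat g=g^\top\mathbf Mg+o(1),\qquad \|\hat g\|^2=g^\top\mathbf M^2g+o(1).
$$

We have $\mathbb E[\mathbf M]=\mathbf C$. In $\mathbf M^2=q^{-2}\sum_{i,j}\mathbf P_i\mathbf P_j$, the $q$ products with $i=j$ have mean $\mathbf C$, because $\mathbf P_i^2=\mathbf P_i$. The other $q^2-q$ have mean $\mathbf C^2$, by independence. Thus

$$
\mathbb E[g^\top\hat g]\to g^\top\mathbf Cg,\qquad
\mathbb E\|\hat g\|^2\to\Big(1-\frac1q\Big)g^\top\mathbf C^2g+\frac1q\,g^\top\mathbf Cg. \tag{A.1}
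$$

If $g^\top\mathbf Cg>0$, both limits are positive. For small $\sigma$, the following parabola therefore has its vertex at a positive $b$, and

$$
L(\hat g)=\min_{b\ge0}\Big(\|g\|^2-2b\,\mathbb E[g^\top\hat g]+b^2\,\mathbb E\|\hat g\|^2\Big)
=\|g\|^2-\frac{(\mathbb E[g^\top\hat g])^2}{\mathbb E\|\hat g\|^2}.
$$

Eq. (A.1) now gives Eq. (2).

Otherwise $\mathbb E[(g^\top u_i)^2]=g^\top\mathbf Cg=0$, so $g^\top\hat g=0$ almost surely. The minimum is then $\|g\|^2$, attained at $b=0$. ∎

### A.2 Proof of Theorem 2

*Proof.* Let $m=e^\top\mathbf Ce=\lambda\alpha^2+(1-\lambda)A^2/d$. By Theorem 1, the limiting loss takes its largest possible value $\|g\|^2$ when $m=0$. When $m>0$, it equals $\|g\|^2(1-q/\Phi)$, where

$$
\Phi=(q-1)\Big\|\frac{\mathbf Ce}{m}\Big\|^2+\frac1m .
$$

It therefore suffices to minimize $\Phi$.

Suppose first that $\alpha A\ne0$, so that $m>0$ for every $\lambda$. Substitute

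$$
t=\frac{\lambda\alpha^2}{m},\qquad\text{equivalently}\qquad
\lambda=\frac{A^2t}{A^2t+d\alpha^2(1-t)}. \tag{A.2}
$$

This is a bijection of $[0,1]$ that fixes both endpoints. Since $\lambda/m=t/\alpha^2$ and $(1-\lambda)/m=d(1-t)/A^2$, both quantities in $\Phi$ are affine in $t$:

$$
\frac{\mathbf Ce}{m}=t\,\frac v\alpha+(1-t)\frac{\Pi e}{A^2},\qquad
\frac1m=\frac t{\alpha^2}+\frac{d(1-t)}{A^2}.
$$

Hence

$$
\alpha^2A^2\,\Phi=(q-1)\big[A^2t^2+2\gamma t(1-t)+\alpha^2(1-t)^2\big]+A^2t+d\alpha^2(1-t).
$$

The derivative of this polynomial is $tY-(1-t)X$, and $X+Y=(2q-2)\|\alpha v-\Pi e\|^2\ge0$. So the minimum is attained at $t=0$ if $X\le0$, at $t=1$ if $Y\le0$, and at $t=X/(X+Y)$ otherwise. Eq. (A.2) converts these values into Eq. (5). If $X\le0$ and $Y\le0$, then both vanish and $\Phi$ is constant.

It remains to treat $\alpha A=0$, in which case $\gamma=0$.

- If $\alpha=0\ne A$, then $X<0<Y$, and $\Phi=\big(q-1+\frac d{1-\lambda}\big)/A^2$ is smallest at $\lambda=0$.
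- If $A=0\ne\alpha$, then $Y<0<X$, and $\Phi=\big(q-1+\frac1\lambda\big)/\alpha^2$ is smallest at $\lambda=1$.
- If $\alpha=A=0$, then $X=Y=0$ and $m=0$ for every $\lambda$, so the loss is constant. ∎

### A.3 Monotonicity of $\lambda^*$

*Proof.* In the setting of Sec. 3.3 with $0<\alpha^2<1$, put $r=1/\alpha^2$ and $s=(D-1)/(1-\alpha^2)$. Then $X=\alpha^2(K-r)$ and $Y=(1-\alpha^2)(K-s)$. In the middle case of Eq. (5), both are positive and

$$
\frac{\lambda^*}{1-\lambda^*}=\frac1{D-1}\cdot\frac{K-r}{K-s}. \tag{A.3}
$$

As $\alpha^2$ grows, $r$ falls and $s$ rises, so this ratio increases. The three cases of Eq. (6) occur in the order listed, which proves monotonicity in $\alpha^2$.

If $1/D<\alpha^2<1$, then $r<s$. As $q$ grows, so does $K$. We have $\lambda^*=1$ while $K\le s$, and afterwards the ratio (A.3) decreases with $K$. Finally, if $\alpha^2=1$, then $\lambda^*=1$ for every $q$. ∎
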